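# Higher-Order Expansions for Bootstrapped Single-Index Estimators: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper re-examines the expansion on which Goh (2009) bases a bootstrap bandwidth selector for single-index M-estimators. With its root-$n$ consistency assumption understood in probability, that expansion is false, so it cannot be proved at full strength. It omits a degenerate U-statistic, which in a probit design is as large as the leading term. A corrected expansion is proved for the same bandwidths and resample sizes, with an almost sure remainder $o(m^{-1/5})$. It is centred at the minimizer of the trimmed population criterion and needs stronger conditions: boundedness of all variables but one regressor, infinite differentiability, a well-separated minimum and a small trimming exponent. The proof rests on one Taylor expansion and one counting lemma, and it treats the sample and the resample together.

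**JEL Classification:** C14

**Keywords:** single-index model, $m$-out-of-$n$ bootstrap, small bandwidth asymptotics, U-statistics

## 1 Introduction

This paper deals with the effect of the bandwidth on estimators of index coefficients, such as those of Ichimura (1993) and Klein and Spady (1993). The choice of bandwidth in single-index models has been studied by Härdle et al. (1993) and, through higher-order expansions, by Xia et al. (2009). Goh (2009) proposes to choose it by drawing $m$ of the $n$ observations with replacement. His main result, Theorem 3, asserts that for $h_m\asymp m^{-1/3}$ and $C_1n^\xi\le m\le C_2n^{1-\xi}$,

$$
\sqrt m(\hat\theta_m^*-\hat\theta_n)=A_{m0}+\sqrt m\,h_m^2\gamma_1+\frac{\gamma_2}{h_m\sqrt m}+o\big(m^{-1/5}\sqrt{\log m}\big)\quad\text{a.s.}\tag{1}
$$

Here $\gamma_1,\gamma_2$ are constants and $A_{m0}$ does not involve the bandwidth. The second part of that theorem asserts (1) without the $\gamma_1$ term when $m=n$. His Theorem 2 is the analogue of (1) for $\sqrt n(\hat\theta_n-\theta_0)$.

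All three assertions are false. Goh's equation (34) expands the score in the error of the estimated link function. But the score also contains the derivative of that estimate, whose variance is of order $1/(nh_n^3)$ and does not vanish at the assumed bandwidths.

The counterexample uses one convention. Goh's Assumption 1.3 is displayed as $\|\hat\theta_n-\theta_0\|\le C_0n^{-1/2}$ and is described in his text as root-$n$ consistency. A sure bound would exclude any nondegenerate normal limit in his Corollary 1. The assumption is therefore read as $\hat\theta_n-\theta_0=O_p(n^{-1/2})$.

What is proved in place of (1) is a corrected theorem, under the stronger conditions of Section 3. Three devices keep the proof short.

1. A resample is a weighted random sample from the population, so no second expansion is needed in the bootstrap domain.
2. The criterion, including the ratio and the trimming, is a smooth function of one kernel average and is expanded once.
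3. One counting lemma bounds all the polynomial terms of that expansion.

The mechanism behind the correction is known for other estimators. Cattaneo et al. (2014a, b) found the extra variance for density-weighted average derivatives and showed that the full-sample bootstrap triples it. Cattaneo et al. (2025) obtain similar results for convex pairwise difference estimators. Cattaneo and Jansson (2020) show that repeated observations in a resample give a leave-one-out estimator a bias proportional to $K(0)$. The kernel $2K-K*K$ that appears below is familiar from cross-validation (Hall and Marron, 1987). Writing the bootstrap through weights is standard (Præstgaard and Wellner, 1993), and the counting lemma combines the method of moments with the projections of Hoeffding (1948).

Section 2 fixes notation, Section 3 states the corrected expansions, and Section 4 gives the counterexample. Concluding remarks are in Section 5 and all proofs are in the appendix.

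## 2 Setup

An observation is $Z=(X_0,V,Y)$, with $V\in\mathbb R^d$. Its index is $U=X_0+V^\top\theta$, with density $f_\theta$. Put $b=(1,Y)^\top$. Dependence on $\theta$ is usually suppressed, and $(u,b)$ and $(u',b')$ denote the values of $(U,b)$ at points $z$ and $z'$.

For sample size $m$, let $h=h_m$, $K_h=h^{-1}K(\cdot/h)$ and $\lambda=m^\zeta$. Combine the loss $\rho$ and the trimming function $\tau$ into

$$
F(y,a)=\rho(y,a_2/a_1)\,\tau(\lambda a_1),\qquad a=(a_1,a_2)^\top,
$$

with $F=0$ when $\lambda a_1\le1$.

A *weighted sample* consists of independent copies $Z_1,\dots,Z_m$ of $Z$ and nonnegative integer weights $w=(w_1,\dots,w_m)$ independent of them. The weights satisfy $\sum_kw_k=m$ and $\sup_{m,k}\|w_k\|_p<\infty$ for every finite $p$. Set $\pi=m^{-1}\sum_kw_k^2$ and

$$
\hat a_k=\frac1{m-1}\sum_l\big(w_l-1\{l=k\}\big)K_h(U_k-U_l)\,b_l,\qquad
S(\theta)=\frac1m\sum_{k:\,w_k>0}w_kF(Y_k,\hat a_k).
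$$

Let $\hat\theta$ be any measurable minimizer of $S$ over a compact set $\Theta$. Unit weights give the trimmed leave-one-out Nadaraya–Watson criterion and the estimator $\hat\theta_m$.

Now let $I_1,\dots,I_m$ be the indices drawn in a resample of size $m\le n$. List the distinct indices in order of first appearance, and append undrawn indices in increasing order until there are $m$. Let $w_k$ be the number of times the $k$th listed index was drawn.

The list depends only on the $I_i$, so the listed observations are i.i.d. and independent of $w$. After its first appearance, an index recurs a binomial number of times with mean at most one. Hence the resample is a weighted sample, and its minimizer is $\hat\theta_m^*$.

## 3 Main Results

Define

$$
\alpha(u)=f_\theta(u)E[b\mid U=u],\qquad \Omega(u)=f_\theta(u)E[bb^\top\mid U=u],
$$

$$
F_j(z)=\partial_a^jF(y,\alpha(u)),\qquad M_j(u)=f_\theta(u)E[F_j(Z)\mid U=u].
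$$

The trimmed population criterion is $\bar S_m(\theta)=EF_0(Z)$.

**Assumption 1 (Data-generating process).** $(V,Y)$ is bounded. Given $(V,Y)$, $X_0$ has a density $p_0(x\mid v,y)$ that is bounded together with each of its $x$-derivatives.

**Assumption 2 (Criterion function).** On an open interval containing the support of $Y$, $\rho(y,\cdot)$ and each of its derivatives exist and are bounded uniformly in $y$.

**Assumption 3 (Identifiability).** For some $c_0>0$ and all large $m$, there is a point $\theta_m$ whose $c_0$-neighbourhood lies in $\Theta$ and for which $\bar S_m(\theta)-\bar S_m(\theta_m)\ge c_0\|\theta-\theta_m\|^2$ on $\Theta$.

**Assumption 4 (Kernel function).** $K$ is a symmetric $C^\infty$ density. It and each of its derivatives decay faster than any power.

**Assumption 5 (Bandwidth and trimming).** The bandwidth is nonrandom, with $\delta\le m^{1/3}h_m\le\delta^{-1}$ for some $\delta>0$. The function $\tau$ is $C^\infty$ and nondecreasing, with $\tau=0$ on $(-\infty,1]$ and $\tau=1$ on $[2,\infty)$. Finally $0<\zeta\le\zeta_0$, where $\zeta_0<2/15$ is a sufficiently small absolute constant.

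These conditions are more restrictive than Goh's, which ask for finitely many moments and derivatives and allow every $\zeta<2/15$. Assumption 1 permits discrete $V$ and $Y$. Assumption 2 covers least squares but not the untruncated Klein–Spady likelihood. Because the trimming depends on $\theta$, the point $\theta_m$ need not equal $\theta_0$.

A function is *centred* in an argument if it integrates to zero over that argument under the law of $Z$. Let $\ell(z)$ be the centred version of $F_0(z)+M_1(u)b$. Let $q(z,z')$ be obtained by centring, in each argument, the function

$$
q^0(z,z')=K_h(u-u')F_1(z)b'+\frac12\int K_h(t-u)K_h(t-u')\,b^\top M_2(t)b'\,dt.\tag{2}
$$

The random part of the criterion is described by

$$
L(\theta)=\frac1m\sum_kw_k\ell(Z_k),\qquad Q(\theta)=\frac1{m^2}\sum_{k\ne l}w_kw_l\,q(Z_k,Z_l).
$$

Its bias is described by

$$
B_1=\tfrac12\!\int\! s^2K(s)\,ds\;E[F_1(Z)\alpha''(U)],\quad
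B_2=\tfrac12\!\int\! K^2\;E\operatorname{tr}[F_2(Z)\Omega(U)],\quad
B_3=K(0)E[F_1(Z)b].
$$

With all $\theta$-derivatives taken at $\theta_m$, put $H_m=\nabla^2\bar S_m$ and

$$
A=-\sqrt mH_m^{-1}\nabla L,\quad W=-\sqrt mH_m^{-1}\nabla Q,\quad D=-H_m^{-1}\nabla^2Q,\quad \gamma_{jm}=-H_m^{-1}\nabla B_j.
$$

The statistic that replaces $A_{m0}$ is $T=(I+D)(A+W)$.

**Theorem 1 (Higher-Order Asymptotics).** *Under Assumptions 1–5, every weighted sample satisfies*

$$
\sqrt m(\hat\theta-\theta_m)=T+\sqrt m\,h^2\gamma_{1m}+\frac{\pi\gamma_{2m}+(\pi-1)\gamma_{3m}}{h\sqrt m}+r_m,
$$

*where $\|r_m\|_p=O(m^{-1/3+C\zeta})$ for every finite $p$, with $C$ an absolute constant.*

*Proof.* Appendix A.2.

Unit weights give $\pi=1$ and the corrected form of Goh's Theorem 2. For a resample, write $T_m^*$ for $T$. Write $T_m$ and $\hat\theta_m$ for the quantities computed with unit weights from the $m$ listed observations, which form an ordinary random sample.

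**Theorem 2 (Higher-Order Asymptotics under Resampling).** *Let Assumptions 1–5 hold, and let $m=m(n)$ satisfy $C_1n^\xi\le m\le n$ for some $C_1,\xi>0$. Then, almost surely,*

$$
\sqrt m(\hat\theta_m^*-\theta_m)=T_m^*+\sqrt m\,h^2\gamma_{1m}+\frac{\gamma_{2m}+(m/n)(\gamma_{2m}+\gamma_{3m})}{h\sqrt m}+o(m^{-1/5}).\tag{3}
$$

*The following also hold almost surely.*

1. *If $m\le n^{7/10}$ and $\theta_j=\theta_0$ for all large $j$, then*
$$
\begin{aligned}
\sqrt m(\hat\theta_m^*-\hat\theta_n)&=T_m+\sqrt m\,h^2\gamma_{1m}+\frac{\gamma_{2m}}{h\sqrt m}+o(m^{-1/5})\\
&=\sqrt m(\hat\theta_m-\theta_0)+o(m^{-1/5}).
\end{aligned}
$$

2. *If $m=n$, then*
$$
\sqrt n(\hat\theta_n^*-\hat\theta_n)=T_n^*-T_n+\frac{\gamma_{2n}+\gamma_{3n}}{h\sqrt n}+o(n^{-1/5}).
$$

*Proof.* Appendix A.3.

Under these conditions Goh's qualitative distinction survives. A small resample imitates a sample of size $m$, whereas a full resample loses the smoothing bias.

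## 4 A Binary-Choice Counterexample

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Take $d=1$, $\theta_0=0$ and $\Theta=[-1,1]$. Let $X_0$ be standard normal, and let $V$ be independent of it and uniform on $[-\sqrt3,\sqrt3]$. Let $Y$ be binary, with $P(Y=1\mid X_0,V)=\Phi(X_0)$.

Choose $K$, $\tau$ and $\zeta$ as in Assumptions 4 and 5, with $K$ supported in $[-1,1]$. Set

$$
h_m=c\,m^{-1/3},\qquad \rho(y,t)=\tfrac12\{(y-t)^2-\chi\},\qquad c>0,\quad\chi\in\{0,1\}.
$$

The case $\chi=0$ is semiparametric least squares. The case $\chi=1$ is included because Goh minimizes over all of $\mathbb R$, where a nonnegative loss can be reduced to zero by trimming every observation.

Write $\sigma^2=\Phi(1-\Phi)$, $H=E\phi(X_0)^2$ and

$$
\Sigma=H^{-2}E[\sigma^2(X_0)\phi(X_0)^2],\qquad
\Delta=H^{-2}\int\sigma^4\int\{(2K-K*K)'\}^2.
$$

Since $2K-K*K$ has compact support and integral one, $\Delta>0$.

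**Theorem 3 (Failure of the Uncorrected Expansion).** *In this design:*

1. *Assumptions 1–5 hold with $\theta_m=0$. Goh's Assumptions 1–6 hold, with 1.3 read in probability. If $\chi=1$, minimization over $\mathbb R$ and over $\Theta$ agree with probability tending to one.*

2. *Let $C_1n^\xi\le m=o(n)$. Each of*
$$
\sqrt n\,\hat\theta_n,\qquad \sqrt m(\hat\theta_m^*-\hat\theta_n),\qquad \sqrt n(\hat\theta_n^*-\hat\theta_n)
$$
*has the form $G_n+o_p(1)$ with $G_n^2$ uniformly integrable. The respective limits of $EG_n^2$ are*
$$
\Sigma+\Delta/c^3,\qquad\Sigma+\Delta/c^3,\qquad\Sigma+3\Delta/c^3.
$$

3. *Goh's Theorem 2, and each part of his Theorem 3, fails for every $c>0$ with at most one exception. This remains so if his remainder is weakened to $o_p(1)$, however $A_{m0}$ is coupled with the data.*

*Proof.* Appendix A.4.

## 5 Conclusion

At bandwidths of order $n^{-1/3}$, the leading variance of a single-index M-estimator can depend on the bandwidth. Goh's derivation of an optimal bandwidth assumes that it does not, and so does not apply in general. Under Assumptions 1–5, one expansion for weighted samples supplies the missing terms for both the estimator and its bootstrap version. This paper does not establish that expansion under Goh's weaker conditions, and it does not analyze a replacement selector.

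## A Appendix

Write $\eta\prec t$ if $\|\eta\|_p\le C_p\lambda^Ct$ for every finite $p$, uniformly in large $m$, in $\theta\in\mathbb R^d$ and in observation indices. The exponent $C$ is absolute. By Hölder's inequality such bounds can be multiplied. Say that $\eta(\theta)$ has *size* $t$ if $h^r\nabla^r\eta\prec t$ for $0\le r\le4$.

Note that $m\asymp h^{-3}$. Also $\max_kw_k\prec1$, because $\|\max_kw_k\|_p\le C_pm^{1/p}$ for arbitrarily large $p$.

Three classical inequalities are used, for $p\ge2$.

- **Burkholder.** Martingale differences satisfy $\|\sum d_j\|_p^2\le C_p\sum\|d_j\|_p^2$.
- **Bernstein.** A sum of independent centred variables bounded by $M$, with total variance $s^2$, has $L^p$ norm at most $C_p(s+M)$.
- **Sobolev.** On a cube of side $h$ in $\mathbb R^d$, a $C^1$ function satisfies $\sup|\eta|^p\le C_ph^{-d}\int(|\eta|^p+|h\nabla\eta|^p)$ when $p>d$.

### A.1 Lemmas

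Call a function $g$ of $s$ observations *local*, with constant $\Gamma$, if integrating $|g|$ over any $j$ arguments, $0\le j<s$, gives at most $\Gamma h^{j-s+1}$ for all values of the others. The basic example is $K_h(u-u')$. Three rules follow from the definition.

- Integrating out an argument preserves locality, whether that argument is dropped or retained as a dummy.
- If $e_1,e_2$ are local in two arguments, so is $he_1e_2$.
- If $e_2,\dots,e_s$ are local in two arguments and $\psi$ is bounded, then $\psi(z_1)\prod_{i\ge2}e_i(z_1,z_i)$ is local. To see this, integrate over the chosen $z_i$ with $i\ge2$ first. If $z_1$ is also chosen, at least one factor $e_i$ remains to be integrated over it.

A *local average* is a sum $J=m^{-s}\sum c_{k_1\dots k_s}g(Z_{k_1},\dots,Z_{k_s})$ over tuples of distinct indices. Here $g$ is local, and the coefficients are functions of $w$ with uniformly bounded moments of each order.

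**Lemma 1.** *If $g$ is centred in $\mu\ge1$ of its arguments, then $\|J\|_p\le C_p\Gamma h^{\mu+1/2}$. In all cases, $\|J-E[J\mid w]\|_p\le C_p\Gamma h^{3/2}$ and $\|J\|_p\le C_p\Gamma$.*

*Proof.* Take $\Gamma=1$ and $p$ even. Each term of $EJ^p$ involves $p$ tuples. Link two tuples if they share an index. Let $N$ be the number of distinct indices and $\kappa$ the number of connected components.

A term vanishes if some index occurs only once and in a centred position. In every other term, each tuple is linked to another, and each index fills an uncentred position or at least two centred ones. Therefore

$$
\kappa\le p/2,\qquad N\le p(s-\mu)+p\mu/2.
$$

Order the tuples so that each, except the first of its component, meets an earlier one. In reverse order, integrate each factor $|g|$ over the observations that its tuple introduces. A tuple introducing $j<s$ observations contributes at most $h^{j-s+1}$, and the first tuple of a component contributes at most $1$. The product of these bounds is $h^{N-\kappa-p(s-1)}$.

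There are at most $C_pm^N$ terms with a given $N$, and Hölder's inequality bounds their expected coefficients. Thus

$$
EJ^p\le C_p\max_{N,\kappa}\,(mh)^{N-ps}h^{p-\kappa}\le C_p(mh)^{-p\mu/2}h^{p/2}\le C_ph^{p(\mu+1/2)}.
$$

For the remaining claims, integrate out the arguments one at a time. This writes $g-Eg$ as a sum of $s$ local functions, each centred in one argument. Also $|Eg|\le\Gamma$. ∎

**Lemma 2.** *Let Assumptions 1, 2, 4 and 5 hold. Put $B=h^2B_1+\{\pi B_2+(\pi-1)B_3\}/(mh)$, and define $R$ by*

$$
S=\bar S_m+L+Q+B+R.
$$

*For $0\le r\le3$, the following bounds hold for the suprema over $\|\theta\|\le m^5$:*

$$
\nabla^r\bar S_m\prec1,\quad\nabla^rL\prec h^{3/2},\quad\nabla^rQ\prec h^{5/2-r},\quad\nabla^rB\prec h^2,\quad\nabla^rR\prec h^3+h^{7/2-r}.
$$

*Proof.* For any function $\psi$,

$$
f_\theta(u)E[\psi(u,Y)\mid U=u]=E[\psi(u,Y)\,p_0(u-V^\top\theta\mid V,Y)].
$$

Hence $\alpha$ and $\Omega$ have bounded derivatives of every order in $(u,\theta)$. The values of $\alpha$, and the $\hat a_k$ with $w_k>0$, lie in the convex cone generated by the support of $b$. On that cone $|\partial_a^jF|\le C_j\lambda^j$. Each fixed derivative of $F_j$ or $M_j$ is therefore $O(\lambda^C)$. This gives the bounds for $\bar S_m$ and $B$.

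Put $e(z,z')=K_h(u-u')b'-(K_h*\alpha)(u)$. Every $h^r\nabla^re$ is local and centred in $z'$. We have $\hat a_k=\alpha(U_k)+t_k+\nu_k$, where

$$
t_k=(K_h*\alpha-\alpha)(U_k)+\frac{w_k-1}{m-1}e(Z_k,Z_k),\qquad
\nu_k=\frac1{m-1}\sum_{l\ne k}w_l\,e(Z_k,Z_l).
$$

Because $K$ is symmetric and $1/(mh)\asymp h^2$, the term $t_k$ has size $h^2$. By Bernstein's inequality given $(Z_k,w)$, the term $\nu_k$ has size $(mh)^{-1/2}\asymp h$.

Apply Taylor's formula with its fourth-order remainder in integral form. By the product and chain rules, up to a term of size $h^4$,

$$
S=\frac1m\sum_kw_k\Big\{F_0+F_1\nu_k+F_1t_k+\tfrac12F_2[\nu_k,\nu_k]+F_2[t_k,\nu_k]+\tfrac16F_3[\nu_k,\nu_k,\nu_k]\Big\},\tag{4}
$$

where $F_j=F_j(Z_k)$.

Write each $\nu_k$ as a sum over $l$, and group terms according to which of these indices coincide. Each factor $t_k$ contributes $h^2$, and each index lost by coincidence contributes $1/(mh)\asymp h^2$. What remains are local averages with constant $O(\lambda^C)$, centred in every $l$ that occurs only once. The same is true after applying $h^r\nabla^r$. Lemma 1 now handles all the groups. Call a term *negligible* if it has size $h^{7/2}$.

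*The last two terms of (4).* The term $F_2[t_k,\nu_k]$ has size $h^2h^{3/2}$. The cubic term has size $h^{7/2}$, $h^2h^{3/2}$ or $h^4$, according as it has three, two or one distinct indices $l$. All are negligible.

*The term $F_1\nu_k$ and the off-diagonal part of $\frac12F_2[\nu_k,\nu_k]$.* Split each summand into its integral over $Z_k$ and a part centred in $Z_k$. In the integrated parts, summing over $k$ produces the factors $(m-w_l)/m$ and $(m-w_l-w_{l'})/m$. These factors, and $m/(m-1)$, may be replaced by one, since each error is $m^{-1}$ times a centred local average. Four pieces result.

- The centred part of $F_1\nu_k$ is the contribution to $Q$ of the first term of (2).
- The integrated part of $F_1\nu_k$ is the weighted average of the centred version of $(K_h*M_1)(u)b$. Replacing $K_h*M_1$ by $M_1$ costs size $h^2h^{3/2}$. Together with the $F_0$ term, this gives $\bar S_m+L$.
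- The integrated quadratic part is the contribution to $Q$ of the second term of (2).
- The remaining quadratic part is centred in three arguments and is negligible.

Lemma 1 also shows that $Q$ has size $h^{5/2}$ and that $\nabla^rL\prec h^{3/2}$ for $r\le4$.

*The term $F_1t_k$ and the diagonal part of $\frac12F_2[\nu_k,\nu_k]$.* Both carry a factor $h^2$, so they differ negligibly from their means given $w$. We have

$$
K_h*\alpha-\alpha=\tfrac12h^2\alpha''\!\int\! s^2K+O(h^4),\qquad e(z,z)=h^{-1}K(0)b+O(1),
$$

$$
E[e(z,Z)e(z,Z)^\top]=h^{-1}\Omega(u)\!\int\! K^2+O(1).
$$

Differentiation in $\theta$ does not increase the order of these errors. The diagonal part has total weight $\sum_lw_l^2(m-w_l)/\{m(m-1)^2\}$, which is $\pi/m$ up to a term $\prec m^{-2}$. The two means therefore sum to $B$, up to an error whose derivatives of orders $0,\dots,4$ are $\prec h^3$.

This proves the stated bounds at each fixed $\theta$, for $r\le4$. Cover the ball $\|\theta\|\le m^5$ by $O(m^{6d})$ cubes of side $h$ and apply Sobolev's inequality. Taking the supremum costs a factor $O(m^{6d/p})$ in $L^p$, which is $O(\lambda)$ for large $p$. Smaller $p$ follow by monotonicity of the norms. ∎

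### A.2 Proof of Theorem 1

Put $\vartheta=\hat\theta-\theta_m$. Since $S(\hat\theta)\le S(\theta_m)$,

$$
c_0\|\vartheta\|^2\le\bar S_m(\hat\theta)-\bar S_m(\theta_m)\le\|\vartheta\|\sup_{\|\theta\|\le m^5}\|\nabla(S-\bar S_m)\|.
$$

Lemma 2 gives $\vartheta\prec h^{3/2}$. As $\zeta$ is small, Markov's inequality shows that $\hat\theta$ is interior outside an event whose probability decays faster than any power of $m$. The gradient $\nabla S(\hat\theta)$ is $\prec1$ and vanishes outside that event, so it is $\prec h^{5/2}$.

Assumption 3 gives $\nabla\bar S_m(\theta_m)=0$ and $H_m\succeq2c_0I$. Expand $\nabla S$ about $\theta_m$, using Lemma 2 and in particular $\sup\|\nabla^3S\|\prec h^{-1/2}$. This yields

$$
\nabla(L+Q+B)+(H_m+\nabla^2Q)\vartheta\prec h^{5/2}.
$$

Multiplication by $\sqrt mH_m^{-1}$ gives

$$
\sqrt m\,\vartheta=A+W-\sqrt mH_m^{-1}\nabla B+D\sqrt m\,\vartheta+r,\qquad r\prec h.
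$$

Both $D$ and $\sqrt m\nabla B$ are $\prec h^{1/2}$, so $\sqrt m\,\vartheta-A-W\prec h^{1/2}$. Replacing $D\sqrt m\,\vartheta$ by $D(A+W)$ therefore changes the remainder by a term $\prec h$. ∎

### A.3 Proof of Theorem 2

Counting pairs of equal draws gives

$$
\pi-1-\frac{m-1}n=\frac2m\sum_jd_j,\qquad d_j=\sum_{i<j}\Big(1\{I_i=I_j\}-\frac1n\Big).
$$

The $d_j$ are martingale differences. Each is a centred binomial variable whose moments are bounded uniformly. By Burkholder's inequality,

$$
\|\pi-1-m/n\|_p=O(m^{-1/2}).\tag{5}
$$

Any term $\prec m^{-3/14}$ is almost surely $o(m^{-1/5})$. This follows from Markov's inequality with large $p$ and the Borel–Cantelli lemma, because $\zeta$ is small and $m\ge C_1n^\xi$. Theorem 1 and (5) thus give (3). Subtracting the unit-weight expansion at $m=n$ gives part 2.

For part 1, Theorem 1 at sample size $n$ gives $\sqrt m(\hat\theta_n-\theta_0)\prec m^{-3/14}$. The term in (3) containing $m/n$ obeys the same bound. It remains to prove $T_m^*-T_m\prec m^{-3/14}$.

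Condition on $w$. Since $\sum_k(w_k-1)^2=m(\pi-1)$, passing to unit weights changes $A$ by $O(\lambda^C\sqrt{\pi-1})$ in $L^p$.

The change in each entry of $W$ or $D$ is a bounded multiple of

$$
m^{-3/2}h^{-1}\sum_{l<k}c_{kl}\,g(Z_k,Z_l),\qquad c_{kl}=w_kw_l-1,
$$

where $g$ is local and centred in both arguments. Apply Burkholder's inequality in $k$, and then Bernstein's inequality in $l$ given $Z_k$. The squared conditional $L^p$ norm is at most

$$
C_p\lambda^Cm^{-3}h^{-2}\Big(h^{-1}\sum_{k,l}c_{kl}^2+mh^{-2}\max_{k,l}c_{kl}^2\Big)
\le C_p\lambda^C\big(\pi^2-1+h^2\max_kw_k^4\big).
$$

By (5) and $m\le n^{7/10}$, we have $\pi^2-1\prec m^{-3/7}$. The changes in $A$, $W$ and $D$ are therefore $\prec m^{-3/14}$. Since $A,W,D\prec1$, so is the change in $T$. ∎

### A.4 Proof of Theorem 3

**Step 1: the population.** The conditional density of $X_0$ is $2\phi\Phi$ or $2\phi(1-\Phi)$, so Assumption 1 holds. Assumptions 2, 4 and 5, and Goh's Assumptions 1.1, 5 and 6, hold by construction. With $g_\theta(u)=E[Y\mid U=u]$,

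$$
f_\theta(u)=E\phi(u-\theta V)=\phi(u)Ee^{\theta uV-\theta^2V^2/2},\qquad
g_\theta(u)=\frac{E[\Phi(u-\theta V)e^{\theta uV-\theta^2V^2/2}]}{Ee^{\theta uV-\theta^2V^2/2}}.
$$

Both are even in $\theta$, and hence so is $\bar S_m$. For $\theta\in\Theta$, their $u$-derivatives are bounded. Every derivative of $g_\theta$ or $\log f_\theta$ in $(u,\theta)$ is bounded by a polynomial in $|u|$. Together with $E[Y-g_\theta(U)]=0$, these facts verify Goh's Assumptions 2–4, apart from positivity of the Hessian.

The untrimmed criterion $\bar S_\infty(\theta)=E\rho(Y,g_\theta(U))$ satisfies

$$
\bar S_\infty(\theta)-\bar S_\infty(0)=\tfrac12E\operatorname{Var}(\Phi(X_0)\mid U).\tag{6}
$$

Given $U$, the variable $X_0$ is standard normal truncated to $|x-U|\le\sqrt3|\theta|$. Thus (6) is positive for $\theta\ne0$. At $\theta=0$ the total derivative of $g_\theta(U)$ is $V\phi(X_0)$, so $\bar S_\infty''(0)=H>0$. This verifies Goh's Assumptions 1.2 and 4.5.

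Before centring, $\ell$ equals

$$
\rho(y,g_\theta)\,\tau(\lambda f_\theta)+\tfrac12\{g_\theta(1-g_\theta)-\chi\}\,\lambda f_\theta\tau'(\lambda f_\theta).
$$

The two trimming factors are functions of $\log\lambda+\log f_\theta$ with bounded derivatives. At any fixed observation they eventually equal $1$ and $0$ throughout $\Theta$. By dominated convergence, $\bar S_m\to\bar S_\infty$ in $C^2(\Theta)$. Since $\bar S_m$ is even, Assumption 3 holds with $\theta_m=0$, and $H_m\to H$. Dominated convergence also gives

$$
\dot\ell(Z)\to-V\phi(X_0)\,\varepsilon\quad\text{in }L^4,\qquad\varepsilon=Y-\Phi(X_0),\tag{7}
$$

where a dot denotes the $\theta$-derivative at zero.

**Step 2: minimization over $\mathbb R$.** Let $\chi=1$. Then $\rho\le0$ on the relevant range, so $\bar S_m\ge\bar S_\infty$.

For $|\theta|\ge1$, the event $|U|\le|\theta|/2$ has probability bounded away from zero. On it, the conditional density of $X_0$ is at least $\phi$ on $[-1,1]$. Hence (6) is bounded away from zero for $|\theta|\ge1$. By Lemma 2, with probability tending to one, $S(\theta)>S(0)$ whenever $1\le|\theta|\le m^5$.

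Also with probability tending to one, all values of $|X_0|$ in the sample are at most $m$, and $|V_k-V_l|\ge m^{-3}$ for all $k\ne l$. For $|\theta|>m^5$, the indices of distinct observations are then more than $h$ apart. Every density estimate is at most $K(0)\max_kw_k/\{(m-1)h\}$, which is below $1/\lambda$ with probability tending to one. So $S(\theta)=0$ there, while $S(0)\to\bar S_\infty(0)<0$ in probability.

**Step 3: the quadratic kernel.** Put $\omega=(u-u')/h$ and $\tilde K=K-\frac12K*K$. Substitute $t=u+hs$ in (2) and differentiate. Only differentiation through $\omega$ costs a factor $1/h$, so

$$
\dot q^0=\frac{v-v'}{h^2}\Big\{K'(\omega)F_1(z)b'+\tfrac12(K*K)'(\omega)\,b^\top M_2(u)b'\Big\}
+O(\lambda^Ch^{-1})1\{|\omega|\le2\}.\tag{8}
$$

The last term has squared $L^2$ norm $O(\lambda^Ch^{-1})=o(h^{-3})$. For the first term there are three regions.

- Where $\lambda\phi(u)<1$, it vanishes.
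- Where $1\le\lambda\phi(u)\le2$, both $F_1$ and $M_2$ are $O(1/\phi(u))$.
- Where $\lambda\phi(u)>2$, direct differentiation gives
$$
-F_1(z)b'=b^\top M_2(u)b'=\varepsilon\,(y'-\Phi(u))/\phi(u).
$$
Replacing $y'-\Phi(u)$ by $\varepsilon'=y'-\Phi(u')$ produces another error of the kind in (8).

On the last two regions $|u|=O(\sqrt{\log m})$, so $\phi(u')/\phi(u)\to1$ uniformly for $|\omega|\le2$. The middle region has Lebesgue measure $O(1/\sqrt{\log m})$ and therefore contributes $o(h^{-3})$ to the squared norm.

For fixed $M>0$, define

$$
q_M(z,z')=-h^{-2}(v-v')\tilde K'(\omega)\,\varepsilon\varepsilon'\,1\{|u|\le M\}/\phi(u).
$$

This function is centred in both arguments, and centring is a contraction in $L^2$. Consequently

$$
\limsup_m h^3\|\dot q-q_M\|_2^2\le C_K\int_{|u|>M}\sigma^2(u)\,du,\tag{9}
$$

where $C_K$ depends only on $K$. The right side tends to zero as $M\to\infty$.

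Since $E(V-V')^2=2$ and $\tilde K'$ is odd, a change of variables gives

$$
\lim h^3Eq_M(Z,Z')^2=\lim h^3E[q_M(Z,Z')q_M(Z',Z)]=2\int(\tilde K')^2\int_{-M}^M\sigma^4.\tag{10}
$$

**Step 4: second moments.** Define

$$
G_n=-H_m^{-1}\Big\{m^{-1/2}\sum_kc_k\dot\ell(Z_k)+m^{-3/2}\sum_{k\ne l}c_{kl}\,\dot q(Z_k,Z_l)\Big\}.
$$

In the three cases of part 2, take $(c_k,c_{kl})$ to be, respectively,

$$
(1,1),\qquad(w_k,\,w_kw_l),\qquad(w_k-1,\,w_kw_l-1),
$$

with $m=n$ in the first and third. By (5), $m^{-1}\sum Ec_k^2\to1$ in every case, while $m^{-2}\sum_{k\ne l}Ec_{kl}^2$ tends to $1$, $1$ and $3$.

The two sums in $G_n$ are uncorrelated, as are summands belonging to different unordered pairs. Equations (7), (9) and (10) now give the stated limits of $EG_n^2$.

For fixed $M$, the function $hq_M$ is local with a constant independent of $m$. By Lemma 1 for the quadratic sum, and by (7) and Burkholder's inequality for the linear sum, $G_n$ is bounded in $L^4$ once $\dot q$ is replaced by $q_M$. By (9), the limiting $L^2$ cost of this replacement tends to zero as $M\to\infty$. Hence $G_n^2$ is uniformly integrable.

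In Theorem 1, everything except $A+W$ is $\prec h^{1/2}$ and so is $o_p(1)$. This gives the representation $G_n+o_p(1)$ in the first and third cases. In particular $\sqrt n\,\hat\theta_n=O_p(1)$, which is Goh's Assumption 1.3. It also gives $\sqrt m\,\hat\theta_n=o_p(1)$ when $m=o(n)$, and hence the second case. Parts 1 and 2 are proved.

**Step 5: the contradiction.** Goh's two bias terms tend to zero, and the law of $A_{m0}$ does not depend on $c$. Suppose that one of his expansions held, with remainder $o_p(1)$, for two values $c\ne c'$. The two corresponding sequences $G_n$ are tight, and along a subsequence they would have the same limit law. By uniform integrability their second moments would have the same limit. This contradicts part 2, because $\Delta>0$. ∎
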